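\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Quasi-Newton Subspace Trust Region Algorithm via a Monotone Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-Newton subspace trust region (QNSTR) algorithm of Qiu, Jiang and Chen treats a box-constrained min-max problem by minimizing a smoothed least squares function $r$. Their main theorem says that the gradients of $r$ tend to zero along the iterates. We give a short proof based on one observation: $r-\frac{\eta}{2M}h^2$ never increases along the iterates. Here $\eta$ is the acceptance threshold, $M$ bounds the model Hessians, and $h$ is the $M$-Lipschitz envelope of $\norm{\nabla r}$. This replaces the exit-time and path-length argument of classical trust region theory, and it needs only a continuous gradient. Two conditions that the original proof uses tacitly are made explicit, and examples show that the theorem is false without them.
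\end{abstract}

\section{Introduction}\label{sec:intro}

Training a generative adversarial network on $N$ samples leads to a nonconvex-nonconcave problem
\begin{equation}\label{minmax}
\min_{x\in X}\max_{y\in Y}\ \hat f_N(x,y),
\end{equation}
where $X\subset\R^n$ and $Y\subset\R^m$ are bounded boxes and $\hat f_N$ is twice continuously differentiable on $\R^{n+m}$. Put $z=(x,y)$, $Z=X\times Y$ and $H_N=(\nabla_x\hat f_N,-\nabla_y\hat f_N)$. The first-order stationary points of \eqref{minmax} are the solutions of the variational inequality defined by $H_N$ on $Z$, or equivalently the zeros of $z-\mathrm{Proj}_Z(z-H_N(z))$. Qiu, Jiang and Chen \cite{QJC} replace this map by a smooth approximation $F$ and minimize $r=\frac12\norm F^2$ by the QNSTR algorithm. Their main result \cite[Theorem 3.3]{QJC} is that $g_k=\nabla r(z_k)$ tends to zero along the iterates $z_k$.

Theorems of this kind are classical. Powell \cite{Powell} proved $\liminf\norm{g_k}=0$ for trust region methods, and Thomas \cite{Thomas} obtained the full limit when the acceptance threshold is positive (see also \cite{More,SSB}). The standard argument starts at an iterate with a large gradient and follows the sequence until it leaves a ball or the gradient becomes small. It then compares the length of this path with the decrease of the objective. This is the proof in \cite[Theorem 6.4.6]{CGT}, \cite[Theorem 4.6]{NW} and \cite{QJC}, and it is still the one used in recent work (see, e.g., \cite[Theorem 4.6]{Antil}, a compact version, and \cite[Theorem 2.4]{RB}). Curtis, Lubberts and Robinson \cite{CLR} avoid it by tying the radius to $\norm{g_k}$, but this changes the algorithm. We keep the algorithm and show that a one-step inequality suffices.

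This paper makes two contributions. (i) We prove the convergence theorem of \cite{QJC} from first principles by means of a monotone potential. When $\nabla r$ is Lipschitz, the potential is simply $r(z_k)-\frac{\eta}{2M}\norm{g_k}^2$. Its form is familiar from the descent lemma, but we have not seen its monotonicity along trust region iterates used before. (ii) We correct two points in the statement. As printed, it allows $\eta=0$, and it asserts that $\nabla r$ is Lipschitz for every $C^2$ function $\hat f_N$. Both claims have counterexamples. Our proof of $g_k\to0$ does not use the Lipschitz assertion, so it holds under the original $C^2$ hypothesis.

Section \ref{sec:alg} recalls the algorithm and states the theorem, and Section \ref{sec:concl} concludes. Appendix \ref{app:proof} contains the proof. The two counterexamples, on which the proof does not depend, are in Appendix \ref{app:ex}.

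\medskip\noindent\textbf{Notations.} We write $\norm\cdot$ for the Euclidean and spectral norms, and $\mathrm{mid}(a,b,t)$ for the point of $[a,b]$ nearest to $t$.

\section{The QNSTR algorithm and its convergence}\label{sec:alg}

All constructions in this section are taken from \cite{QJC}.

\subsection{Smoothing approximation}

Write $Z=[l,u]$ and fix $0<\mu\le\min_i(u_i-l_i)$. The smoothed map is
\[
F(z)=z-\pi(q(z)),\qquad q(z)=z-H_N(z),
\]
where $\pi$ acts on the $i$th coordinate by
\[
\pi_i(t)=\begin{cases}
u_i-(u_i+\mu/2-t)^2/(2\mu),&|t-u_i|\le\mu/2,\\
l_i+(t-l_i+\mu/2)^2/(2\mu),&|t-l_i|\le\mu/2,\\
\mathrm{mid}(l_i,u_i,t),&\text{otherwise}.
\end{cases}
\]
Let $J$ be the Jacobian of $F$, so that $r=\frac12\norm F^2$ has gradient $J^\top F$. Given $z_0$ and $R_0>0$, let $\bar S=\{z:r(z)\le r(z_0)\}$, and let $S(R_0)$ be the closed $R_0$-neighborhood of $\bar S$. It contains the set of the same name in \cite{QJC}.

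\begin{lemma}\label{lem:smooth}
The map $F$ is continuously differentiable and $\bar S$ is bounded. If $\nabla^2\hat f_N$ is locally Lipschitz, then $\nabla r$ is Lipschitz on every ball.
\end{lemma}

\begin{proof}
Each $\pi_i'$ is continuous and piecewise linear. Hence $J=I-\mathrm{diag}(\pi_i'(q_i))\,\nabla q$ is continuous. If $\nabla^2\hat f_N$ is locally Lipschitz, so are $J$ and $J^\top F$. Since $z-F(z)=\pi(q(z))$ lies in the bounded set $Z$, a bound on $\norm{F(z)}$ gives a bound on $\norm z$.
\end{proof}

\subsection{The QNSTR algorithm}

Split $F=(F^1,F^2)$ according to $z=(x,y)$, and put $r_k=r(z_k)$ and $g_k=\nabla r(z_k)$. The model Hessian, a block version of that of Zhou and Chen \cite{ZC}, is
\[
H_k=J(z_k)^\top J(z_k)+A_k,\qquad A_k=\mathrm{diag}(B_k,C_k).
\]
Fix $\gamma,\bar\epsilon>0$ and an initial matrix $A_0$. Let $\bar B_{k+1}$ be the BFGS update of $B_k$ for the pair
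\[
s=x_{k+1}-x_k,\qquad
v=\frac{\norm{F^1(z_{k+1})}}{\norm{F^1(z_k)}}\big(\nabla_xF^1(z_{k+1})-\nabla_xF^1(z_k)\big)^\top F^1(z_{k+1}).
\]
If this update is defined, $\norm{\bar B_{k+1}}\le\gamma$ and $s^\top v/s^\top s\ge\bar\epsilon$, then $B_{k+1}=\bar B_{k+1}$. Otherwise the matrix is reset to $B_{k+1}=\norm{F^1(z_{k+1})}I$. The same rule with $y$ and $F^2$ gives $C_{k+1}$.\footnote{The rule for $C_{k+1}$ in \cite{QJC} is printed with the test $\norm{\bar B_{k+1}}\le\gamma$. We read this as a misprint for $\norm{\bar C_{k+1}}\le\gamma$, which is what the proof there uses.}

Let $V_k$ be any matrix with $L$ independent columns, the first of which is $-g_k$. The trial step is $p_k=V_k\alpha_k$, where $\alpha_k$ solves
\begin{equation}\label{sub}
\min_{\alpha\in\R^L}\ m_k(\alpha):=r_k+g_k^\top V_k\alpha+\tfrac12\alpha^\top V_k^\top H_kV_k\alpha
\quad\text{s.t.}\quad\norm{V_k\alpha}\le\Delta_k.
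\end{equation}

\begin{alg}[QNSTR]\label{alg}
Choose $z_0$, $0<\Delta_0<\bar\Delta$, $0<\beta_1<1<\beta_2$ and $0\le\eta<\zeta_1<\zeta_2\le1$. For $k=0,1,\dots$, as long as $g_k\ne0$:
\begin{enumerate}
\item Solve \eqref{sub}. Put $P_k=m_k(0)-m_k(\alpha_k)$ and $\rho_k=(r_k-r(z_k+p_k))/P_k$.
\item Set
\[
\Delta_{k+1}=\begin{cases}
\beta_1\Delta_k,&\rho_k<\zeta_1,\\
\min\{\beta_2\Delta_k,\bar\Delta\},&\rho_k\ge\zeta_2\text{ and }\norm{p_k}=\Delta_k,\\
\Delta_k,&\text{otherwise}.
\end{cases}
\]
\item Set $z_{k+1}=z_k+p_k$ if $\rho_k>\eta$, and $z_{k+1}=z_k$ otherwise.
\end{enumerate}
\end{alg}

\begin{theorem}[cf.\ {\cite[Theorem 3.3]{QJC}}]\label{thm}
Let $X$ and $Y$ be bounded boxes, let $\hat f_N$ be of class $C^2$, and let $\{z_k\}_{k=0}^\infty$ be a run of Algorithm \ref{alg}. Then the following hold.
\begin{enumerate}
\item[(i)] There is an $M>0$ with $\norm{H_k}\le M$ for all $k$. If $\nabla^2\hat f_N$ is locally Lipschitz, $M$ can also be taken to be a Lipschitz constant of $\nabla r$ on $S(R_0)$.
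\item[(ii)] If $\eta>0$, then $\lim_{k\to\infty}\norm{g_k}=0$. If $\eta=0$, then $\liminf_{k\to\infty}\norm{g_k}=0$.
\end{enumerate}
\end{theorem}

We prove this in Appendix \ref{app:proof}. Two remarks relate it to earlier work.

\begin{remark}\label{rem:statement}
The statement in \cite{QJC} has neither the condition on $\nabla^2\hat f_N$ in (i) nor the condition $\eta>0$ in (ii). Its proof needs both: it bounds second derivatives of $F$, which involve third derivatives of $\hat f_N$, and its last step divides by $\eta$. Examples \ref{ex:lip} and \ref{ex:eta} show that neither condition can be deleted. The algorithm in \cite{QJC} also stops once $\norm{g_k}$ or $\norm{F(z_k)}$ falls below a positive tolerance. By (ii), this happens after finitely many steps for every $\eta\ge0$.
\end{remark}

\begin{remark}
The proofs in \cite{Antil,CGT,NW,QJC} establish a Cauchy decrease bound by cases, bound the radius from below, and distinguish finitely from infinitely many successful steps. They then sum path lengths up to an exit index. None of these steps occurs below. We use the elementary inequality \eqref{model} for two values of $t$. The first gives the lower limit, and the second gives the monotone potential.
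\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence of the QNSTR algorithm follows from the fact that two bounded monotone sequences converge: the objective values and the potential. The proof uses the least squares structure only to bound the iterates and the model Hessians. It therefore applies unchanged to any $C^1$ objective with a bounded level set and bounded, possibly indefinite, model Hessians.

\appendix
\section{Proof of Theorem \ref{thm}}\label{app:proof}

A short step along $-g_k$ is feasible in \eqref{sub} and lowers the model, so $P_k>0$. Thus $\{r_k\}$ is nonincreasing and converges to some $r_\infty\ge0$. Moreover $z_k\in\bar S$ and $\norm{p_k}\le\Delta_k\le\bar\Delta$. By Lemma \ref{lem:smooth}, some closed ball $K$ contains $S(R_0)$ and all trial points $z_k+p_k$, and $\nabla r$ is uniformly continuous on $K$. The rule for $A_k$ gives
\[
\norm{H_k}\le M:=\max_{z\in K}\norm{J(z)}^2+\max\{\norm{A_0},\gamma,\norm{F(z_0)}\}.
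\]
If $\nabla^2\hat f_N$ is locally Lipschitz, Lemma \ref{lem:smooth} lets us enlarge $M$ to a Lipschitz constant of $\nabla r$ on $K$. This proves (i).

Comparing $p_k$ with the feasible step $-tg_k/\norm{g_k}$ yields
\begin{equation}\label{model}
P_k\ge t\norm{g_k}-\tfrac M2t^2\qquad(0\le t\le\Delta_k).
\end{equation}
This comparison and the conclusion of the next lemma go back to Powell \cite{Powell}. Charging the growth of the radius to the decrease of the objective, as in \eqref{radius} below, is also a known device (see, e.g., \cite{CMS}).

\begin{lemma}\label{lem:liminf}
For every $\eta\ge0$ we have $\liminf_{k\to\infty}\norm{g_k}=0$.
\end{lemma}

\begin{proof}
Suppose that $\norm{g_k}\ge\varepsilon$ for all large $k$, where $0<\varepsilon\le M\bar\Delta$. For these $k$, taking $t=\varepsilon\Delta_k/(M\bar\Delta)$ in \eqref{model} gives $P_k\ge\varepsilon t/2=c\Delta_k$ with $c=\varepsilon^2/(2M\bar\Delta)$. Hence
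\begin{equation}\label{radius}
\Delta_{k+1}\le\beta_1\Delta_k+\frac{\beta_2}{c\,\zeta_1}(r_k-r_{k+1}),
\end{equation}
because the first term suffices if $\rho_k<\zeta_1$ and the second suffices if $\rho_k\ge\zeta_1$. Taking upper limits gives $\limsup\Delta_k\le\beta_1\limsup\Delta_k$, so $\Delta_k\to0$. By the uniform continuity of $\nabla r$,
\[
(1-\rho_k)P_k=r(z_k+p_k)-r_k-g_k^\top p_k-\tfrac12p_k^\top H_kp_k=o(\Delta_k).
\]
Thus $\rho_k\to1>\zeta_1$, and the positive sequence $\{\Delta_k\}$ is eventually nondecreasing. This contradicts $\Delta_k\to0$.
\end{proof}

It remains to obtain the full limit when $\eta>0$.

\begin{proof}[Proof of $\lim\norm{g_k}=0$]
Consider the Pasch--Hausdorff envelope \cite[Example 9.11]{RW} of the gradient norm,
\[
h(z)=\min_{z'\in K}\big\{\norm{\nabla r(z')}+M\norm{z-z'}\big\},\qquad h_k=h(z_k).
\]
It is $M$-Lipschitz by the triangle inequality, and $z'=z_k$ shows that $0\le h_k\le\norm{g_k}$. We claim that
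\begin{equation}\label{key}
r_k-r_{k+1}\ge\frac{\eta}{2M}\big(h_k^2-h_{k+1}^2\big)\qquad\text{for all }k.
\end{equation}
This is trivial if $h_{k+1}\ge h_k$. Otherwise the step was accepted, and $t=(h_k-h_{k+1})/M$ satisfies $0<t\le\norm{p_k}\le\Delta_k$. So \eqref{model} gives
\[
r_k-r_{k+1}\ge\eta P_k\ge\eta\,t\Big(h_k-\frac M2t\Big)=\frac{\eta}{2M}\big(h_k^2-h_{k+1}^2\big).
\]

By \eqref{key}, the bounded sequence $r_k-\frac{\eta}{2M}h_k^2$ is nonincreasing, so it converges. Since $r_k$ converges, so does $h_k$, and its limit is $0$ by Lemma \ref{lem:liminf}. If $z_k'$ attains the minimum defining $h_k$, then $\nabla r(z_k')\to0$ and $z_k-z_k'\to0$. Uniform continuity gives $g_k\to0$.
\end{proof}

\begin{remark}
If $\nabla r$ is $M$-Lipschitz on $K$, then $h_k=\norm{g_k}$ and no envelope is needed. In that case \eqref{key} also gives $\norm{g_k}^2\le\frac{2M}{\eta}(r_k-r_\infty)$ for every $k$.
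\end{remark}

\section{Two counterexamples}\label{app:ex}

Both examples use $\mu\le1$ and boxes with sides $[-10,10]$. Then $F=H_N$ near every point at which all coordinates of $q$ lie in $[-9,9]$. This covers all points at which we evaluate $F$.

\begin{example}[$\nabla r$ need not be Lipschitz]\label{ex:lip}
Let $n=m=1$ and $z_0=(1,0)$, and take the $C^2$ function $\hat f_N(x,y)=x+\frac25|x|^{5/2}$. For $0\le x\le1$,
\[
r(x,0)=\tfrac12(1+x^{3/2})^2,\qquad \partial_xr(x,0)=\tfrac32\sqrt x\,(1+x^{3/2}).
\]
The segment $[0,1]\times\{0\}$ lies in $\bar S$, and $\nabla r$ is not Lipschitz on it.
\end{example}

Yuan \cite{Yuan} showed that a trust region method with $\eta=0$ can cycle near three points, two of which are not stationary. The next example borrows the idea of a three-point cycle and realizes it with the model Hessians that QNSTR prescribes.

\begin{example}[the limit can fail for $\eta=0$, even if $\hat f_N\in C^\infty$]\label{ex:eta}
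Let $n=2$, $m=1$ and $\hat f_N(x,y)=-y\,w(x)$, with $w$ defined below, so that $H_N=(-y\nabla w,w)$. Take
\[
\eta=0,\quad\bar\Delta=5,\quad\beta_1=\tfrac45,\quad\beta_2=2,\quad V_k=[-g_k,\ (0,0,1)^\top],
\]
and any admissible $\zeta_1,\zeta_2$. Start on the plane $y=0$ with radius $4$ and with both blocks of $A$ at their reset values. While the iterates stay on this plane, $F^1=0$ and $y$ does not move, so both blocks are always reset: $B_k=0$ and $C_k=w(x_k)>0$. Then $g_k=(w\nabla w,0)$, and the model value of a step $(p_x,p_y)$ is
\[
\tfrac12(w+\nabla w^\top p_x)^2+\tfrac12(\norm{\nabla w}^2+w)p_y^2,
\]
with $w$ and $\nabla w$ evaluated at $x_k$. Hence the trial step is
\begin{equation}\label{step}
p_x=-\min\Big\{\Delta_k,\frac{w}{\norm{\nabla w}}\Big\}\frac{\nabla w}{\norm{\nabla w}},\qquad p_y=0.
\end{equation}

\emph{The points.} Number the iterations from $3j_0$, with $j_0$ large, and put $e_k=2^{-k^2}$. For $j\ge j_0$ let
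\[
x_{3j}=(0,2^{-j}),\qquad x_{3j+2}=(3+e_{3j+2},2^{-j-1}),
\]
and let $x_{3j+1}$ be the point near $(0,4)$ at distance $4$ from $x_{3j}$ and $5$ from $x_{3j+2}$. The two limiting circles cross transversally, so $x_{3j+1}=(0,4)+O(2^{-j})$. The first distance condition then shows that its second coordinate is $4+2^{-j}+O(4^{-j})$. Therefore the discs with centers $x_k$ and radii $\sigma_k=2^{-j-2}$, for $k\in\{3j,3j+1\}$ and $j\ge j_0$, are pairwise disjoint. They also miss the strip $|x^{(1)}-3|\le1$, where $x^{(1)}$ is the first coordinate.

\emph{The function.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Put $a_k=(e_{k+1}-e_k)(x_{k+1}-x_k)/\norm{x_{k+1}-x_k}^2$ and
\[
w(x)=3+(x^{(1)}-3)\,\chi(x^{(1)}-3)+\sum_{k\not\equiv2\ (\mathrm{mod}\ 3)}\chi\Big(\frac{\norm{x-x_k}}{\sigma_k}\Big)\big(e_k+a_k^\top(x-x_k)\big).
\]
The derivatives of order $\nu$ of the $k$th summand are $O(2^{\nu k}e_k)$, so $w\in C^\infty$. For all $k$ we have $w(x_k)=3+e_k$. The gradient $\nabla w(x_k)$ is $(1,0)$ if $k\equiv2\pmod3$, and $a_k$ otherwise.

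\emph{The run.} At $x_{3j}$ with radius $4$, the step \eqref{step} reaches the boundary and ends at $x_{3j+1}$. The model is exact there, so $\rho_{3j}=1$ and the radius becomes $5$. In the same way, the next step ends at $x_{3j+2}$ and the radius stays $5$. For $k=3j+2$, the step is $p_x=(-3-e_k,0)$. It ends at $x_{3j+3}$, and
\[
\rho_k=1-\Big(\frac{3+e_{k+1}}{3+e_k}\Big)^2\in(0,\zeta_1).
\]
Since $\eta=0$, this step is accepted, and the radius returns to $4$. By induction the iterates are $z_k=(x_k,0)$, and $\norm{g_{3j+2}}>3$ for every $j\ge j_0$.
\end{example}

\end{document}
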